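# Sharp Capacity and Sparse-Network Delay Asymptotics for Centrally Scheduled Broadcast under IID Mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider all-to-all broadcast of Poisson traffic among $N$ nodes that move in IID fashion over cells of area $cN^{-\alpha}$, under a central scheduler. Talak, Karaman and Modiano showed that the optimal orders of capacity and delay can be attained together up to factors of $\log N$ or $\log\log N$. We remove these factors and achieve every fixed fraction $\rho<1$ of an explicit capacity bound, without coding and without dropping packets. For sparse networks ($\alpha\ge1$) we determine the minimum average delay at each such load, including its leading constant. For $\alpha>1$ it is asymptotic to $(1+1/\vartheta)N^{\alpha-1}\ln N/c$, where $\vartheta>0$ solves $\vartheta=1-e^{-2\vartheta/\rho}$. The matching lower bound allows network coding. For dense networks ($0<\alpha<1$) the minimum delay stays bounded as $N\to\infty$, and is of order $1/(1-\rho)$ for each fixed $\alpha$.

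## I. Introduction

This paper asks how much delay a highly mobile network must incur in order to broadcast close to its capacity. The setting is the cell partitioned network of [1], [2]. In each slot, $N$ nodes are placed independently and uniformly in cells of area $a\sim cN^{-\alpha}$, and one node per cell may transmit to the others in that cell. Every packet must reach every node. The network is *sparse* if $\alpha\ge1$ and *dense* if $0<\alpha<1$.

The main result of Talak, Karaman and Modiano [1, Theorem 7] concerns first-come-first-serve (FCFS) flooding, which spreads one packet at a time. In sparse networks its delay has the optimal order, but its rate is below capacity by a factor of order $\log N$. In dense networks its rate and delay both lose a factor of order $\log\log N$. It also drops a vanishing fraction of the packets.

We close all three gaps, and in sparse networks we find the leading constant of the delay. Let $d=Na$ be the mean number of nodes per cell. For $\alpha\ge1$ and traffic at a fixed fraction $\rho\in(0,1)$ of capacity, the minimum average delay is

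$$
(1+o(1))\left(\frac1{\ln(1+d)}+\frac1\theta\right)\ln N ,
$$

where $\theta$ is defined in (3). The first term is the time a packet needs to become widespread. The second is the time the unluckiest node needs to clear its backlog.

For $\alpha>1$ this delay, in units of $(\ln N)/d$, tends to $2$ as $\rho\to0$. It is about $2.020$ at $\rho=0.5$ and $2.179$ at $\rho=0.9$, and it tends to about $2.255$ as $\rho\to1$. So capacity and delay do trade off, but the asymptotic cost is below 13%. Table I lists the results.

**Table I. Per-node rate and average delay**, for fixed $\rho\in(0,1)$ and $N\to\infty$. In the last row $k=\lfloor 1/(1-\alpha)\rfloor$.

| | Order of rate in [1] | Order of delay in [1] | Rate here | Minimum delay at this rate |
|---|---|---|---|---|
| $\alpha>1$ | $\frac1{N^\alpha\log N}$ | $N^{\alpha-1}\log N$ | $\sim\frac{\rho c}{2N^\alpha}$ | $\sim\left(1+\frac1\vartheta\right)\frac{N^{\alpha-1}\ln N}{c}$ |
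| $\alpha=1$ | $\frac1{N\log N}$ | $\log N$ | $\sim\frac\rho N\left(1-\frac{1-e^{-c}}c\right)$ | $\sim\left(\frac1{\ln(1+c)}+\frac1\theta\right)\ln N$ |
| $\alpha<1$ | $\frac1{N\log\log N}$ | $\log\log N$ | $\sim\frac\rho N$ | between $k+1+\frac{\rho}{2(1-\rho)}$ and $\frac{6k+4}{1-\rho}$ |

Our scheduler sees the state of the network, and its control traffic is not charged. FCFS flooding also needs network-wide coordination, though much less of it. We make no claim about distributed implementation or about moderate values of $N$.

### A. Previous Work

Neely and Modiano [2] analyzed unicast in this model, and [1] is the closest work on broadcast. Besides FCFS flooding, [1] gives a single-hop scheme that has the optimal order of rate for $\alpha\ge1$, with delay $\Omega(N^\alpha)$. Resta and Santi [3] obtain optimal orders of broadcast capacity and latency in a model with bounded node speed. Chen, Shakkottai and Andrews [4] study the spreading of a fixed set of messages among mobile nodes.

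In gossip models, logarithmic losses can be avoided by pipelining. Coded gossip [5] spreads $j$ messages in $O(j+\log N)$ rounds, as shown by Haeupler [6]. Sanghavi, Hajek and Massoulié [7] reach this order without coding for a single source. They push new pieces and pull the oldest missing ones, and our sparse scheme borrows that division of work. Bonald et al. [8] obtain optimal rate and delay for single-source epidemic streaming. These results concern other communication models and do not give the load-dependent constant found here.

Gopalan and Stolyar [9] study Poisson traffic on a complete graph with directed links. They conjecture that, under two natural disciplines, the ratio of mean delay to single-packet flooding time converges. We determine the best possible leading constant in the cell model, but we do not analyze their disciplines.

Two further ideas come from earlier work. The symmetry argument in Lemma 2 adapts the analysis of random greedy edge coloring on trees, an older result presented in [10, Theorem 4]. The estimate for a lagging node is an exponential martingale bound of Kingman's type [11].

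### B. Organization

Section II gives the model and Section III the converse bounds. Section IV develops two spreading procedures, which Section V combines into a finite-horizon protocol for sparse networks. Section VI turns this protocol into a scheme with asymptotically minimum delay. Section VII treats dense networks, and Section VIII concludes.

## II. System Model

There are $N$ nodes and $C$ cells, with $a=1/C=(1+o(1))cN^{-\alpha}$ for fixed $c,\alpha>0$. Slot $t$ is the interval $(t-1,t]$. Positions are uniform and independent over nodes and slots. Each node receives an independent Poisson stream of packets of rate $\lambda$, and $\Lambda=N\lambda$. The network starts empty. A packet can be sent in any slot that begins after its arrival. We write $A(s,t]$ for the number of arrivals in $(s,t]$.

A *scheme* selects at most one transmitter per cell, which is heard by all other nodes of the cell. Its decisions may be random and may depend on all positions and arrivals so far, but not on payloads. In an *uncoded* scheme the transmitter sends a packet that it holds. In a *coded* scheme, payloads lie in a finite alphabet $\mathcal X$ with $|\mathcal X|\ge2$. The transmitter sends one element of $\mathcal X$, which may be any function of its own payloads and past receptions. A node *has* a packet if its data determine that payload, whatever the values of the payloads are.

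Let $Q(t)$ count the packets that have arrived by time $t$ and that some node does not have. As in Little's law, the average delay is

$$
\overline D=\limsup_{T\to\infty}\frac1{\Lambda T}\int_0^T\mathbb E[Q(t)]\,dt .
$$

A rate is *achieved* if $\overline D<\infty$. Put $L=\ln N$ and $d=Na$. Let $q=1-(1-a)^{N-1}$ be the probability that a given node is not alone in its cell.

Asymptotic statements refer to $N\to\infty$ with the other parameters fixed, and $N$ is always taken large. The letters $\kappa,\kappa'$ denote positive constants that may depend on those parameters and may change between uses. A probability is *negligible* if it is $O(L^{-j})$ for every $j$. The standard inequalities we use are stated in Appendix D.

## III. Fundamental Limits

Both converse bounds use the following observation.

**Counting principle.** Let $\mathcal P$ be a set of packets, none of which originates at $v$. Suppose the data of $v$ at time $s$ do not depend on the payloads in $\mathcal P$, and $v$ has $g$ receptions in $(s,t]$. Then $v$ has at most $g$ packets of $\mathcal P$ at time $t$.

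Indeed, once the other payloads are fixed, the data of $v$ take at most $|\mathcal X|^g$ values.

### A. Capacity

Let $\nu$ be the number of nodes in the cell of a given node, and define

$$
\Lambda^*=\frac{N-C\left(1-(1-a)^N\right)}{N-1}=\frac N{N-1}\,\mathbb E\left[\frac{\nu-1}\nu\right]. \tag{1}
$$

Then $\Lambda^*\sim d/2$ for $\alpha>1$, $\Lambda^*\to1-(1-e^{-c})/c$ for $\alpha=1$, and $\Lambda^*\to1$ for $\alpha<1$.

> **Theorem 1.** No scheme, coded or uncoded, achieves a total rate $\Lambda>\Lambda^*$.

*Proof.* The number of receptions in a slot is at most $N$ minus the number of occupied cells. This has mean $(N-1)\Lambda^*$. Summing the counting principle over nodes shows that $(N-1)(A(0,t]-Q(t))$ is at most the number of receptions by time $t$. Hence $\mathbb E[Q(t)]\ge(\Lambda-\Lambda^*)t$. ∎

The bound $\lambda\le q/(2(N-1))$ stated in [1, Theorem 1] agrees asymptotically with (1) for $\alpha>1$. For $\alpha\le1$ its order is correct, but our schemes exceed its constant. Its proof allows only one direct delivery per transmission.

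From now on $\Lambda=\rho\Lambda^*$, with $\rho\in(0,1)$ fixed.

### B. Minimum Delay

For $\alpha\ge1$, let $\psi(x)=-\ln(1-q+qe^{-x})$ for $x\ge0$. The function $\psi/d$ and its derivative converge locally uniformly to $\Psi$ and $\Psi'$, where

$$
\Psi(x)=\begin{cases}1-e^{-x},&\alpha>1,\\ -\frac1c\ln\left(e^{-c}+(1-e^{-c})e^{-x}\right),&\alpha=1.\end{cases} \tag{2}
$$

Both $\psi$ and $\Psi$ are bounded, increasing and strictly concave, and they vanish at $0$. Also $\Psi'(0)>\ell:=\lim\Lambda/d$; for $\alpha=1$ this follows from $e^c-1>c$. We may therefore define $\varphi>0$, $\theta$ and $D_0$ by

$$
\psi(\varphi)=\Lambda\varphi=\theta,\qquad D_0=\frac L{\ln(1+d)}+\frac L\theta . \tag{3}
$$

Here $\varphi$ converges to the positive root $\varphi_\infty$ of $\Psi(x)=\ell x$. The quantities $q$, $\Lambda$ and $\theta$ are all $\Theta(d)$. For $\alpha>1$ we have $\ell=\rho/2$, so $\theta/d$ converges to the positive root $\vartheta$ of $\vartheta=1-e^{-2\vartheta/\rho}$.

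> **Theorem 2.** Fix $\rho\in(0,1)$. Uniformly over all coded and uncoded schemes,
> $$\overline D\ge\begin{cases}(1-o(1))D_0,&\alpha\ge1,\\ k+1+\dfrac\rho{2(1-\rho)}-o(1),&0<\alpha<1,\end{cases}$$
> where $k=\lfloor1/(1-\alpha)\rfloor$.

*Proof.* The dense case is in Appendix A. Let $\alpha\ge1$. We find a node that first hears nothing about recent packets and then has unusually few contacts.

Fix $\varepsilon\in(0,1)$. By strict concavity, $I=\psi(\varphi)-\varphi\psi'(\varphi)=\Theta(d)$. Set

$$
u=\left\lfloor\frac{(1-\varepsilon)L}{\ln(1+d)}\right\rfloor,\qquad w=\left\lfloor\frac{(1-\varepsilon)L}{I}\right\rfloor .
$$

Take an integer $t\ge u+w$. Put $s=t-u-w$, and let $\mathcal P$ be the set of arrivals in $(s,t]$. With probability $1-o(1)$, $|\mathcal P|=\Lambda(u+w)+o(L)$.

*The first $u$ slots.* At time $s$, call the sources of all packets in $\mathcal P$ *exposed*. Afterwards, a node becomes exposed when it shares a cell with an exposed node. The data of an unexposed node do not depend on the payloads in $\mathcal P$. The expected number of exposed nodes at time $s+u$ is at most $O(L)(1+d)^u=o(N)$. So, with probability $1-o(1)$, we can then choose a set $V$ of $\lfloor N^{1-\varepsilon/2}\rfloor$ unexposed nodes.

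*The last $w$ slots.* Call a cell *busy* if it contains a node outside $V$. The mean number of busy cells is at most $Cq$, and $w$ is at most polynomial in $N$. By the bounded differences inequality, with probability $1-o(1)$ each of the $w$ slots has at most $Cq+N^{2/3}$ busy cells. Condition on trajectories outside $V$ with this property.

Let $Y_v$ count the visits of $v\in V$ to busy cells. These variables are independent. Each is stochastically dominated by $Y\sim\mathrm{Bin}(w,q_+)$, where $q_+=q+aN^{2/3}\sim q$.

Let $\psi_+$ be $\psi$ with $q_+$ in place of $q$. Reweight the law of $Y$ by the density $e^{-\varphi Y+w\psi_+(\varphi)}$. The result is binomial with mean $g=w\psi_+'(\varphi)=w\psi'(\varphi)+o(L)$. By Chebyshev's inequality, it gives mass at least $1/2$ to $\{|Y-g|\le L^{2/3}\}$. Therefore

$$
\mathbb P[Y\le g+L^{2/3}]\ge\tfrac12e^{\varphi(g-L^{2/3})-w\psi_+(\varphi)}=e^{-wI-o(L)}\ge N^{-1+\varepsilon-o(1)} .
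$$

With probability $1-o(1)$, then, some $v\in V$ has $Y_v\le g+L^{2/3}$. Take the first such $v$.

Condition also on which nodes of $V$ are in busy cells in each slot. The remaining nodes of $V$ are independent and uniform over the $\Theta(C)$ other cells. So $v$ meets another node in a non-busy cell with probability $O(w|V|a)=o(1)$. Thus, with probability $1-o(1)$, $v$ has at most $w\psi'(\varphi)+o(L)$ receptions in these $w$ slots.

*Conclusion.* Since $\Lambda-\psi'(\varphi)=I/\varphi$, the counting principle gives, with probability $1-o(1)$,

$$
Q(t)\ge\Lambda u+\frac{wI}\varphi-o(L)=(1-\varepsilon)\Lambda D_0-o(L).
$$

The estimates are uniform in $t$ and in the scheme, and $Q$ does not decrease between integer times. As $\Lambda D_0=\Theta(L)$ and $\varepsilon$ is arbitrary, the bound follows. ∎

## IV. Two Spreading Procedures

In this section and the next, $\alpha\ge1$, so $d$ is bounded. Fix a small $\varepsilon>0$ such that $1/\varepsilon$ is an integer and

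$$
(1-\varepsilon)(1-3\varepsilon)>(1+\varepsilon)\rho . \tag{4}
$$

Set

$$
B=\lceil L^{0.9}\rceil,\quad H=\lceil L^{0.15}\rceil,\quad \delta=L^{-0.3},\quad m=\lceil\delta N/B\rceil,\quad\gamma=1/\ln L .
$$

A *batch* consists of $B$ packets. A *block* has $\tau$ slots, where $\tau=1$ if $\alpha=1$ and $\tau=\lceil\varepsilon/d\rceil$ if $\alpha>1$. A *frame* has $F$ slots, where $\varepsilon F$ is a multiple of $\tau$ and

$$
F\sim\frac B{(1+\varepsilon)\Lambda}=\Theta(B/d). \tag{5}
$$

### A. Recruitment

The first procedure spreads rare packets at almost the speed of flooding. Take an ordered set $\mathcal T$ of transmitters, each carrying one packet. In every slot, each cell that contains transmitters is *claimed* by the first of them, which sends its packet.

> **Lemma 1.** Run this procedure for $r$ slots, where $|\mathcal T|ra=o(1)$. Fix $(1-o(1))N$ listeners outside $\mathcal T$. If $h$ transmitters carry packet $p$, then at least $(1-\varepsilon)hrd$ listeners hear $p$ and no other packet, except with probability $2e^{-\kappa hrd}$.

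*Proof.* Reveal the positions of the transmitters one at a time. Each claims a cell with conditional probability at least $1-|\mathcal T|a=1-o(1)$. So the number $g$ of cell-slot pairs claimed for $p$ is at least $(1-\varepsilon/4)hr$, except with probability $e^{-\kappa hr}$.

Given these positions, the listeners are independent. Each hears $p$ once and nothing else with probability at least $ga(1-|\mathcal T|ra)$. The mean number of such listeners is thus at least $(1-\varepsilon/2)hrd$. A Chernoff bound and the boundedness of $d$ finish the proof. ∎

### B. Greedy Exchange

The second procedure delivers most of a batch while wasting almost no receptions. We have $\mathbb P[\nu>k_0]\le d^{k_0}/k_0!$. By (1), we can therefore fix a constant $k_0$ such that

$$
\mathbb E\left[\tfrac{\nu-1}\nu\,\mathbf 1\{\nu\le k_0\}\right]\ge(1-\varepsilon)\Lambda^* . \tag{6}
$$

> **Greedy exchange.** Each node $v$ has a fixed *library* $S_v\subseteq[B]$ and a *wish list* $M_v$, initially $[B]$. It is *hungry* while $|M_v|>\gamma B$. In every slot, each cell with between $2$ and $k_0$ nodes acts as follows.
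> 1. A sender is chosen uniformly. The other nodes are receivers.
> 2. If some receiver is hungry, the sender considers the packets in its library that are on the wish lists of all hungry receivers. It sends a uniformly random one, if there is any.
> 3. The hungry receivers delete that packet from their wish lists.

> **Lemma 2.** Suppose the libraries are independent of each other and of the mobility during the exchange. Suppose each has a law invariant under permutations of $[B]$, and $\mathbb P[S_v\cap M=\emptyset]\le e^{-\kappa\delta|M|}$ for all $M\subseteq[B]$. Then the probability that a given node is hungry after $(1-3\varepsilon)F$ slots is negligible.

A frame is short enough that nodes which meet have almost always been influenced by disjoint sets of nodes. Their wish lists are then independent and have a large intersection. Appendix B gives the proof.

## V. Delivery Time in the Sparse Network

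We now deliver $H$ batches, admitting batch $i$ at the start of frame $i$. Each packet passes through *generations* $0,1,\dots,J$ of recruited nodes. Their sizes are

$$
m_0=\lceil L^{1/2}\rceil,\qquad m_j=\min\{m,\lfloor\Gamma m_{j-1}/2\rfloor\},\qquad\Gamma=\left(1+(1-\varepsilon)d\tau\right)^{(1-3\varepsilon)F/\tau},
$$

and $J$ is the first index with $m_J=m$.

We have $\ln\Gamma\ge(1-5\varepsilon)F\ln(1+d)$. For $\alpha=1$ this follows from concavity of the logarithm. For $\alpha>1$ it follows from $\ln(1+x)\ge x-x^2/2$ and $d\tau\to\varepsilon$. Since $J\le1+L/\ln(\Gamma/3)$,

$$
J=O(L^{0.1}),\qquad JF\le\frac{(1+o(1))L}{(1-5\varepsilon)\ln(1+d)} . \tag{7}
$$

For a packet of batch $i$, generation $0$ is recruited at the beginning of frame $i$. Generation $j\ge1$ is recruited in frame $i+j-1$. The batch is *current* in frame $i+J$ and is *released* at the end of that frame.

All nodes start as *ordinary*. A node becomes *special*, for the rest of the protocol, when it is recruited or when it lacks a packet of a batch at that batch's release. Only ordinary nodes are recruited. Note that ordinary nodes always hold all released packets.

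> **Frame protocol.** Each frame has four stages. Instructions that refer to a nonexistent batch leave their cells idle.
>
> 1. *Hand-off* ($\varepsilon F$ slots). The sources of the newly admitted batch run recruitment. For each packet, $m_0$ ordinary listeners that heard only that packet become its generation $0$.
>
> 2. *Libraries* ($\varepsilon F$ slots). In each slot, the $Bm$ nodes in generation $J$ of the current batch claim cells. Each packet is sent in exactly $\lfloor m/2\rfloor$ of its claimed cells, chosen by cell number. The library of every other node is the set of packets it hears in this stage. The $Bm$ senders are assigned independent fictitious libraries with the same law.
>
> 3. *Main stage* ($(1-3\varepsilon)F$ slots, divided into blocks). Consider a packet that is recruiting generation $j$. Its transmitters in a block are generation $j-1$ and the part of generation $j$ recruited so far, say $h$ nodes in all. After the block it recruits $\lceil(1-\varepsilon)h\tau d\rceil$ ordinary nodes that heard this packet and no other from recruiting transmitters. It recruits fewer if fewer complete the generation, and once the generation is complete it is silent for the rest of the frame. Each cell follows the first rule that applies, and is otherwise idle.
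>    - (a) If it contains a recruiting transmitter, it is used for recruitment.
>    - (b) If it contains exactly one special node and some ordinary node, the special node is sent the oldest released packet that it lacks.
>    - (c) If it contains only ordinary nodes, it makes the transmission prescribed by greedy exchange for the current batch. The scheduler simulates this exchange on all $N$ nodes, as though no cell were ever diverted from it.
>
> 4. *Clean-up* ($\varepsilon F$ slots). In each cell with exactly two nodes, a fair coin picks a sender. It sends a packet of the current batch that the other node lacks, if it has one.
>
> The protocol *aborts* if two packets of a batch share a source, if a recruitment quota or cell quota cannot be met, or if a release would make more than $N/L$ nodes special.

Since $\Gamma m_{j-1}\ge m_{j-1}+m_j$, each generation is completed within its frame unless the protocol aborts. Before an abort, the number of special nodes is at most

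$$
HB(J+1)m+HN/L=O(L^{-0.05}N). \tag{8}
$$

Each node is a recruiting transmitter in at most two main stages.

> **Lemma 3.** If the sources are independent and uniform, the probability of an abort is negligible.

*Proof.* We bound the probability of each possible first cause. There are only polynomially many, in $L$, frames, blocks and packets. So it suffices to obtain a negligible bound for each.

*Sources and quotas.* A batch has a repeated source with probability at most $B^2/N$. By (8), Lemma 1 applies to every hand-off and every block. In a hand-off, $hrd=\Theta(B)$, which is much larger than $m_0$. In a block, $hrd\ge\kappa m_0$. Both failure probabilities are negligible.

In a library slot, each sender claims a cell with conditional probability at least $1-Bma=1-o(1)$. So some cell quota fails in a given frame with probability at most $FBe^{-\kappa m}$. This is negligible because $m=N^{1-o(1)}$.

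It remains to treat a release.

*Libraries.* Condition on the history before the library stage, and on trajectories of its senders for which the cell quotas hold. In each slot, every other node hears each packet with probability exactly $\lfloor m/2\rfloor a$. What is heard is independent over nodes and slots. Hence the libraries are independent and permutation invariant, and

$$
\mathbb P[S_v\cap M=\emptyset]=\left(1-|M|\lfloor m/2\rfloor a\right)^{\varepsilon F}\le e^{-\kappa\delta|M|},
$$

because $maF=\Theta(\delta)$. Apply a Chernoff bound to each of the $2^B=N^{o(1)}$ sets $M$. Except with negligible probability,

$$
\text{every nonempty }M\subseteq[B]\text{ meets at least }\kappa N\min\{1,\delta|M|\}\text{ genuine libraries.} \tag{9}
$$

*Main stage.* Fix a node $v$. By Lemma 2, its simulated wish list ends with at most $\gamma B$ packets, except with negligible probability. All nodes with fictitious libraries are special. So $v$ really receives each deleted packet unless its cell contains a special node.

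While $v$ is ordinary, (8) bounds the conditional probability of that event by $O(L^{-0.05}d)$ per slot. Except with negligible probability, it occurs at most $L^{-0.04}B$ times. Thus $v$, if still ordinary, enters clean-up lacking at most $2\gamma B$ packets of the batch.

*Clean-up.* Suppose $v$ lacks the nonempty set $M$. It forms a two-node cell with a given node with probability $a(1-a)^{N-2}\ge\kappa a$. By (9), it gains a packet in the next slot with conditional probability at least $\kappa'd\min\{1,\delta|M|\}$.

In the first half of the stage, compare its gains with a binomial variable of mean $\Theta(B)$. As $2\gamma B=o(B)$, at most $1/\delta$ packets remain missing. In the second half, compare with a binomial variable of mean $\Theta(\delta B)=\Theta(L^{0.6})$. As $1/\delta=L^{0.3}$, none remain missing. Both statements fail with negligible probability.

So each node is made special by this release with negligible probability. By Markov's inequality, the probability that this happens to more than $N/L$ nodes is negligible too. ∎

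> **Theorem 3.** Fix $\alpha\ge1$, $\rho\in(0,1)$ and $\eta>0$, and let the sources be independent and uniform. If $\varepsilon$ is small enough, there is a deterministic $\Delta\le(1+\eta)D_0$ such that, except with negligible probability, all $HB$ packets reach all nodes within $\Delta$ slots of their admission.

*Proof.* The function $\Psi(x)/x$ is continuous and strictly decreasing. For small $\varepsilon$ we can therefore choose a constant $\xi=\xi(\varepsilon)>0$ such that

$$
(1-3\varepsilon)\Psi(\xi)>(1+\varepsilon)\ell\xi,\qquad \xi\to\varphi_\infty\ \text{ as }\varepsilon\to0 . \tag{10}
$$

Put $K=3+\lceil(1+\varepsilon)L/(\xi B)\rceil$ and $\Delta=(J+1+K)F$, and run the protocol for $H+J+K$ frames. By (5), $KF\sim(\varphi_\infty/\xi)L/\theta$. Together with (7), this gives $\Delta\le(1+\eta)D_0$ for small $\varepsilon$.

Fix a node $v$. Call a slot *available* if it lies in a main stage before any abort and $v$ is not a recruiting transmitter in it. Availability is determined by the past. Call an available slot *good* if the cell of $v$ contains at least one other node and all its other nodes are ordinary.

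By (8), an available slot is good with conditional probability at least $q_-=q-O(L^{-0.05}d)\sim q$. In a good slot, rule (b) gives $v$ its oldest missing released packet, if there is one.

Let $\psi_-$ be $\psi$ with $q_-$ in place of $q$. Counting slots from any fixed time,

$$
\exp\left\{\psi_-(\xi)\cdot\#\text{available}-\xi\cdot\#\text{good}\right\} \tag{11}
$$

is a supermartingale that starts at $1$. By (5) and (10), $(1-3\varepsilon)F\psi_-(\xi)\ge\xi B$.

Suppose there is no abort, yet $v$ lacks a packet of batch $i$ when $K$ frames have passed since its release. Let $i'\le i$ be the largest index such that $v$ held all batches before $i'$ when batch $i'$ was released. The index $1$ always qualifies.

Consider the $i-i'+K$ frames after the release of batch $i'$. By maximality of $i'$, throughout these frames $v$ lacks a released packet from batches $i',\dots,i$. Each good slot delivers one such packet, so there are fewer than $(i-i'+1)B$ good slots. On the other hand, at least $(i-i'+K-2)(1-3\varepsilon)F$ slots are available.

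Hence (11) reaches $e^{\xi B(K-3)}\ge N^{1+\varepsilon}$. For fixed $v,i,i'$, this has probability at most $N^{-1-\varepsilon}$. The union bound gives $H^2N^{-\varepsilon}$, and Lemma 3 completes the proof. ∎

## VI. Pipelined Scheme

We next convert a finite-horizon protocol into a scheme that loses no packets. The construction applies for every $\alpha$.

An *epoch protocol* is an uncoded procedure of fixed length. It admits $B$ packets at each of certain fixed instants, the first being its start, and $n$ packets in all. We require two properties.

- For independent uniform sources, with probability at least $1-f$ it delivers every packet within $\Delta$ slots of admission. These deadlines lie inside the epoch.
- It ends with enough spare slots for flooding of one packet to succeed with probability at least $1/2$. Flooding means that every cell containing a holder transmits the packet.

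> **Pipelined scheme.** Repeat the epoch protocol forever, resetting it each time.
> 1. At each admission instant, admit the $B$ oldest waiting packets. Fill any unused places with dummy packets that have independent uniform sources.
> 2. Move each real packet that misses its deadline to a *backup queue*. Its source keeps a copy.
> 3. In the spare slots, flood the oldest packet that was in the backup queue at the start of the epoch. Remove it if all nodes then have it.

Let $0=t_0<t_1<\cdots$ be the admission instants. For $\mu>\Lambda$, define

$$
\beta_0=0,\qquad\beta_{i+1}=\left(\beta_i+\mu(t_{i+1}-t_i)-B\right)^+ .
$$

Let $\omega$ be the upper long-run time average of the function that equals $t-t_i+\beta_i/\Lambda$ on $[t_i,t_{i+1})$.

> **Lemma 4.** If $nf\le1/4$, the pipelined scheme satisfies
> $$\overline D\le\Delta+\omega+\frac1{2(\mu-\Lambda)}+\frac{5n^2f}\Lambda .$$

The proof is in Appendix C. We can now prove the main result.

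> **Theorem 4.** Fix $\alpha\ge1$, $c>0$ and $\rho\in(0,1)$, and let $\Lambda=\rho\Lambda^*$. The infimum of $\overline D$ over centrally scheduled schemes is
> $$(1+o(1))\left(\frac1{\ln(1+d)}+\frac1\theta\right)\ln N,$$
> whether or not coding is allowed. For $\alpha>1$ it equals
> $$(1+o(1))\left(1+\frac1\vartheta\right)\frac{N^{\alpha-1}\ln N}c,\qquad\text{where }\vartheta=1-e^{-2\vartheta/\rho},\ \vartheta>0 .$$

*Proof.* Theorem 2 gives the lower bound. For the upper bound, fix $\eta>0$ and append $\Delta$ spare slots to the protocol of Theorem 3. On the same trajectories, flooding is at least as fast as any uncoded protocol. The law of the flooding time does not depend on the source. So Theorem 3 itself shows that these spare slots suffice.

We thus have an epoch protocol of length $\Theta(L^{1.05}/d)$, with $n=HB=O(L^{1.05})$ and negligible $f$. Take $\mu=(1+\varepsilon/2)\Lambda$. The last two terms in Lemma 4 are then $O(1/d)$.

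Admissions are $F$ slots apart, except for one gap of $O(L/d)$ slots per epoch. This gap raises $\beta_i$ from $0$ to $O(L)$. Each later frame lowers $\beta_i$ by $B-\mu F=\Theta(B)$ until it reaches $0$. That takes $O(L/B)=o(H)$ frames, so $\beta_i=0$ again before the next gap.

The function that defines $\omega$ is therefore $O(L/d)$ during $O(L/d)$ slots of each epoch, and at most $F$ otherwise. Hence

$$
\omega=O\left(F+\frac{(L/d)^2}{L^{1.05}/d}\right)=O(L^{0.95}/d).
$$

Lemma 4 gives $\overline D\le(1+\eta+o(1))D_0$, and $\eta$ is arbitrary. ∎

As $\rho$ increases, $\varphi_\infty$ strictly decreases, and so does $\lim\theta/d=\Psi(\varphi_\infty)$. The optimal delay constant is thus strictly increasing in the load, although it stays bounded as $\rho\to1$.

## VII. Batch Scheme for Dense Networks

Let $0<\alpha<1$ and $k=\lfloor1/(1-\alpha)\rfloor$. Epochs and batches of constant size now suffice. Set

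$$
T_e=\left\lceil\frac{4k+2}{1-\rho}\right\rceil,\qquad B=T_e-2k-1,\qquad y=\left\lceil(CL^2)^{1/k}\right\rceil .
$$

> **Batch protocol.** Admit $B$ packets at the start of an epoch of $T_e$ slots. Generation $0$ of a packet is its source.
> 1. In slot $j=1,\dots,k$, the nodes in generation $j-1$ of all packets claim cells and transmit, as in Section IV-A. For each packet, $y^j$ non-transmitting nodes that hear it form generation $j$.
> 2. In slot $k+i$, for $1\le i\le B$, packet $i$ is sent in every cell that contains a holder.
> 3. The last $k+1$ slots are spare.
>
> The protocol aborts if two sources coincide or a generation cannot be formed.

> **Theorem 5.** Fix $0<\alpha<1$, $c>0$ and $\rho\in(0,1)$, and let $\Lambda=\rho\Lambda^*$. With or without coding, the infimum $D^*$ of $\overline D$ over centrally scheduled schemes satisfies
> $$k+1+\frac\rho{2(1-\rho)}-o(1)\le D^*\le\frac{6k+4}{1-\rho}+o(1).$$

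*Proof.* Theorem 2 gives the lower bound. Since $k(1-\alpha)>\alpha$, we have $y=o(d)$. Also $By^{k-1}a=O(L^2/y)=o(1)$.

The sources are distinct with probability $1-o(1)$. In slot $j\le k$, a transmitter fails to claim a cell with probability at most $By^{k-1}a$. By Markov's inequality, with probability $1-o(1)$ every packet claims at least $y^{j-1}/2$ cells. Except with probability $Ce^{-\kappa d}$, every cell contains at least $d/2$ non-transmitting nodes. Each packet is then heard by at least $y^{j-1}d/4\ge y^j$ of them.

In slot $k+i$, the probability that some cell has no holder of packet $i$ is at most $Ce^{-ay^k}\le Ce^{-L^2}$. So the protocol has $\Delta=k+B$, $n=B$ and $f=o(1)$. It delivers its first packet in $k+1$ slots with probability $1-o(1)$, so the spare slots suffice for flooding.

Apply Lemma 4 with $\mu=B/T_e\ge(1+\rho)/2$. Then every $\beta_i$ is $0$, and $\omega=T_e/2$. Since $\Lambda\to\rho$,

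$$
\overline D\le\tfrac32T_e-k-1+\frac1{1-\rho}+o(1)\le\frac{6k+4}{1-\rho}+o(1).\qquad∎
$$

## VIII. Conclusion

With central scheduling and IID mobility, every fixed fraction $\rho<1$ of $\Lambda^*$ can be carried with delay of the optimal order, for every $\alpha>0$ and large $N$. In sparse networks the minimum delay is asymptotic to $D_0$, and coding does not reduce it to first order. The load affects this leading term only through the backlog of the unluckiest node.

We have not determined the exact delay constant in dense networks, or the delay when $\rho$ tends to $1$ with $N$. Whether a simple distributed rule attains $D_0$ also remains open.

## Appendix

### A. Proof of Theorem 2 when $0<\alpha<1$

Fix an integer $j_0$. Take integers $t\ge k+1+j_0$ and $0\le j\le j_0$, and put $s=t-k-1-j$. Packets that arrive in $(s,t]$ cannot be sent before time $s+1$. Start the exposure process of Section III from their sources at that time.

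After $k-1$ slots, the expected number of exposed nodes is $O((1+d)^{k-1})=O(C)$, because $(k-1)(1-\alpha)\le\alpha$. So this number is at most $C\ln L$ with probability $1-o(1)$.

In the next slot, the number of cells containing none of these nodes has mean at least $C(1-a)^{C\ln L}\to\infty$. Its variance is at most its mean, because $1-2a\le(1-a)^2$ makes the cell indicators negatively correlated. Hence such a cell exists with probability $1-o(1)$. As $d\to\infty$ and $C\ln L=o(N)$, the first such cell contains one of the remaining nodes with probability $1-o(1)$.

That node is unexposed at time $s+k+1$, and it has at most $j$ further receptions by time $t$. Apply the counting principle for every $j\le j_0$. With probability $1-o(1)$,

$$
Q(t)\ge A(t-k-1,t]+\max_{0\le j\le j_0}\left(A(t-k-1-j,\,t-k-1]-j\right).
$$

The right side has bounded second moment, so the exceptional event affects its mean by $o(1)$. Let $N\to\infty$ and then $j_0\to\infty$. By (13), this mean tends to $\rho(k+1)+\rho^2/(2(1-\rho))$. The estimates are uniform in $t$ and in the scheme. Dividing by $\Lambda\to\rho$ proves the bound. ∎

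### B. Proof of Lemma 2

Fix $v$. By (4), (5) and (6), the number of slots in which $v$ is a receiver is binomial with mean at least $(1+\kappa)B$. It is at least $B$ except with negligible probability.

Call a slot a *stall* if $v$ is a hungry receiver and nothing is sent. Every other slot in which $v$ is a hungry receiver shortens its wish list. So it suffices to show that the expected number of stalls is negligible.

*Cones are usually disjoint.* Define the *cone* of a node $u$ before slot $t$ as follows. It contains $u$, and every node from which $u$ can be reached by a walk of contacts in strictly increasing slots of the exchange, all before $t$.

Suppose the cones of two distinct nodes $u,u'$ intersect. Choose two such walks, from a common node to $u$ and to $u'$, with least total length. Together they form a simple path from $u$ to $u'$ with some number $j\ge1$ of edges.

There are at most $N^{j-1}$ choices for its interior nodes. There are at most $\sum_i\binom Fi\binom F{j-i}=\binom{2F}j$ choices for the slots of its edges. The edges assigned to any one slot form a forest, so all $j$ contacts occur with probability $a^j$. Hence

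$$
\mathbb P[\text{the two cones intersect}]\le\sum_{j\ge1}N^{j-1}a^j\binom{2F}j\le\frac{e^{2dF}}N=N^{-1+o(1)} .
$$

Positions in slot $t$ are independent of these cones. The cell of $v$ contains at most $d+d^2$ pairs of nodes on average. So the expected number of slots in which it contains two nodes with intersecting cones is at most $F(d+d^2)N^{-1+o(1)}=N^{-1+o(1)}$.

*Disjoint cones rarely stall.* Condition on all positions and all choices of senders. Consider a slot in which $v$ is a receiver and the nodes in its cell have pairwise disjoint cones.

Let each sender choose packets using its own private randomness. By induction on slots, a wish list is a function of the libraries and private randomness of the nodes in its cone. So the receivers' wish lists and the sender's library are independent. The rule treats packet labels symmetrically, so each wish list has a permutation invariant law. Given their sizes, the hungry receivers' lists are therefore independent uniform subsets, each of size greater than $\gamma B$.

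Intersect these lists one at a time, starting from $[B]$. If the current intersection has size $z$, the next size is hypergeometric with mean at least $\gamma z$. It falls below $\gamma z/2$ with probability at most $e^{-\gamma z/8}$. Put $z_0=(\gamma/2)^{k_0}B$. The full intersection has size at least $z_0$, except with probability $k_0e^{-z_0/4}$.

The conditional probability of a stall is thus at most

$$
k_0e^{-z_0/4}+e^{-\kappa\delta z_0}.
$$

This is negligible because $\delta z_0=L^{0.6-o(1)}$. Finally, $v$ is a receiver in at most $dF=O(B)$ slots on average. ∎

### C. Proof of Lemma 4

An undelivered packet is waiting for admission, or is within $\Delta$ slots after its admission, or is in the backup queue. Packets of the second kind contribute at most $\Delta$ to $\overline D$.

*Admission queue.* By Lindley's recursion, the number of packets waiting just after $t_i$ is

$$
\max_{l\le i}\left(A(t_l,t_i]-(i-l)B\right)\le\sup_{0\le x\le t_i}\left(A(t_i-x,t_i]-\mu x\right)+\beta_i .
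$$

By (12), the mean number waiting at a time $t\in[t_i,t_{i+1})$ is at most

$$
\frac\Lambda{2(\mu-\Lambda)}+\beta_i+\Lambda(t-t_i).
$$

This contributes at most $\omega+1/(2(\mu-\Lambda))$ to $\overline D$.

*Backup queue.* Let $R_j$ be its length at the start of epoch $j$. Let $G_j$ be the number of packets that join it during that epoch, and $X_j\in\{0,1\}$ the number that leave.

Admission depends only on arrival times, and sources are independent uniform marks on those times. So the sources admitted in epoch $j$ are independent and uniform, given the arrival times and the execution of earlier epochs. Under this conditioning,

$$
\mathbb E[G_j]\le nf\le\tfrac14,\qquad \mathbb E[G_j^2]\le n^2f,\qquad \mathbb E[X_j]\ge\tfrac12\ \text{ when }R_j>0 .
$$

Since $R_{j+1}=R_j+G_j-X_j$, taking expectations gives

$$
\mathbb E[R_{j+1}^2-R_j^2]\le-\tfrac12\mathbb E[R_j]+n^2f+\mathbb E[X_j].
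$$

Sum over $j$ and use $\sum X_j\le\sum G_j$. The average of $\mathbb E[R_j]$ is at most $2(n^2f+nf)\le4n^2f$. During epoch $j$ the queue holds at most $R_j+G_j$ packets. It therefore contributes at most $5n^2f/\Lambda$ to $\overline D$. ∎

### D. Concentration and Queueing Bounds

**Chernoff bounds** [12, Section 2.1]. Let $X$ be binomial or hypergeometric with mean $\bar x$. Then $\mathbb P[X\le(1-\eta)\bar x]\le e^{-\eta^2\bar x/2}$ for $0<\eta<1$, and $\mathbb P[X\ge z]\le e^{-z}$ for $z\ge7\bar x$. If successively revealed indicators each have conditional mean at least $p$, their sum stochastically dominates the corresponding binomial variable. If each has conditional mean at most $p$, the domination is reversed.

**Bounded differences** [13]. Let $X$ be a function of at most $N$ independent variables, each of which can change it by at most $1$. Then $\mathbb P[X\ge\mathbb EX+z]\le e^{-2z^2/N}$ for $z>0$.

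**Pollaczek–Khinchine formulas** [14]. For a Poisson process of rate $\Lambda<\mu$,

$$
\mathbb E\Big[\sup_{x\ge0}\left(A(0,x]-\mu x\right)\Big]=\frac\Lambda{2(\mu-\Lambda)} . \tag{12}
$$

For a Poisson process of rate $\rho<1$,

$$
\mathbb E\Big[\max_{j=0,1,2,\dots}\left(A(0,j]-j\right)\Big]=\frac{\rho^2}{2(1-\rho)} . \tag{13}
$$
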